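\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\1{{\bf 1}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\ve{\varepsilon}
\DeclareMathOperator{\dv}{div}
\theorembodyfont{\itshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}\par\vskip 0.3cm}
\newcommand{\pf}{\noindent{\it Proof} \, }
\newcommand{\rem}[1]{\vskip 0.2cm\noindent\textbf{Remark #1.} \, }

\begin{document}

\title{\bf An obstacle problem for eigenvalues and pseudospectra \\
of weakly disordered banded Toeplitz matrices \\
with exponentially small Gaussian noise}
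\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider banded Toeplitz matrices on the lattice points of a convex domain of linear size $n$ in any dimension $d$, and add a complex Gaussian matrix multiplied by $e^{-\gamma n}$. For $d\ge2$ we assume that the exponents of the symbol span $\R^d$, and that a band around the diagonal carries Gaussian disorder of strength $\eta_n\to0$ with $\log(1/\eta_n)=o(\sqrt n)$. For $d=1$ no disorder is needed. We prove that the eigenvalue distribution converges for every $0<\gamma<\infty$. Its logarithmic potential is the infimum of $\int R_z(\nabla\phi)\,dx$ between the obstacles $0\le\phi\le\gamma$, where $R_z$ is the Ronkin function of the symbol minus $z$. The same problem gives, for almost every $z$, a Weyl law for the exponentially small singular values. It also gives the effect of an additional Gaussian perturbation of rank $\kappa n^{d-1}$. In one dimension we obtain, at the level of limit distributions, the separation of symbol curves and the dilatation of their inner parts found numerically by Morimoto, Katori, and Shirai, with Gaussian noise in place of rounding errors.
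\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the spectrum of a large nonnormal Toeplitz matrix under a perturbation which is exponentially small in the linear size of the system. The question comes from the work of Morimoto, Katori, and Shirai \cite{MKS}. Let $S$ be the $n\times n$ shift matrix and $J$ the all-ones matrix. These authors computed the eigenvalues of
\begin{equation}
S^m+aS^{m+1}+\delta J
\label{eq:MKS}
\end{equation}
and compared them with the symbol curve $\{\xi^m+a\xi^{m+1};|\xi|=1\}$. They saw a \textit{separation}: the outermost loop of the curve appears at its full size, apart from the other loops. They also saw a \textit{dilatation}: the other loops appear on a smaller scale. They attributed the small copy to rounding errors and stated conjectures on its shape and size.

For their size $n=200$, an error of $10^{-16}$ equals $e^{-\gamma n}$ with $\gamma\simeq0.18$. The known limit theorems for general banded symbols describe the two ends of this scale. Without noise ($\gamma=\infty$), the eigenvalues approach the arcs of Schmidt and Spitzer \cite{SS60,Hir67}. With vanishing but subexponential noise ($\gamma=0$), they follow the symbol curve \cite{BPZ20,SV21,BCC24}; see \cite{Noe26} for multilevel matrices. Between the two ends, Davies and Hager \cite{DH09} treated the Jordan block, and Reichel and Trefethen \cite{RT92} described pseudospectra by the images of the circles $|\xi|=e^{\pm\gamma}$. We determine the limit distribution for every $0<\gamma<\infty$, and regard it as a process with time $\gamma$.

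The question is harder on lattices of dimension $d\ge2$. There the number of exponentially small singular values is of order $n^{d-1}$, and the classical formulas for Toeplitz determinants are not available. This is the setting of the higher-dimensional non-Hermitian skin effect, for which Wang, Song, and Wang \cite{WSW24} proposed the \textit{amoeba formula} recalled in Section \ref{sec:ends}. We therefore work in any dimension.

Let
\[
f(\xi)=\sum_{\alpha\in\Z^d,\ |\alpha|_\infty\le r}a_\alpha\xi^\alpha
\]
be a Laurent polynomial. \textit{We always assume that its exponents, the $\alpha$ with $a_\alpha\ne0$, span $\R^d$.} Let $\Omega\subset\R^d$ be a bounded open convex set of volume 1. Put $\Lambda_n:=n\Omega\cap\Z^d$, $N:=|\Lambda_n|\sim n^d$, and
\[
T_n(f):=(a_{y-x})_{x,y\in\Lambda_n}.
\]
For $d=1$ we take $\Omega=(0,1)$ and $\Lambda_n=\{1,\dots,n\}$, so that $T_n(\xi)=S$. We study
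\begin{align*}
\mbox{\bf [model A]}\quad M_n^{\rm A}(\gamma)&:=T_n(f)+\eta_nW+N^{-1}XY+e^{-\gamma n}Z,&&d\ge1,\\
\mbox{\bf [model B]}\quad M_n^{\rm B}(\gamma)&:=T_n(f)+\delta J+e^{-\gamma n}Z,&&d=1.
\end{align*}
Here $Z$ and $W$ are $N\times N$, $X$ is $N\times k_n$, and $Y$ is $k_n\times N$, where $k_n/n^{d-1}\to\kappa\in[0,\infty)$ and $k_n=0$ is allowed. The matrix $W$ is banded: $W_{xy}=0$ if $|x-y|_\infty>r+1$. All other entries of the four matrices are independent standard complex Gaussian variables. We use the following assumptions.
\begin{description}
\item[(A)] $0\le\eta_n\to0$. If $d\ge2$, then also $\log(1/\eta_n)=o(\sqrt n)$.
\item[(B)] $\delta\in\C\setminus\{0\}$ is fixed. Either the exponents of $f$ have greatest common divisor 1, or $f(\xi)=\xi^m$ with $m\ge1$.
\end{description}
Thus $\eta_n$ may be any negative power of $n$, and it may be zero if $d=1$. Assumption (B) covers all the matrices \eqref{eq:MKS} with fixed $m$, $a$, and $\delta\neq0$.

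The results are expressed by the \textit{Ronkin function}
\[
R_z(t):=\int_{[0,2\pi]^d}\log\big|f(e^{t_1+i\theta_1},\dots,e^{t_d+i\theta_d})-z\big|\frac{d\theta}{(2\pi)^d},\quad t\in\R^d,
\]
and by the value of the \textit{double obstacle problem}
\begin{equation}
\Phi_z(\gamma):=\inf\Big\{\int_\Omega R_z(\nabla\phi(x))\,dx\ ;\ \phi\in C^1(\R^d),\ 0\le\phi\le\gamma\Big\}.
\label{eq:Phi}
\end{equation}
Under (A), we prove that the eigenvalue distribution of \textbf{model A} converges to the measure with logarithmic potential
\[
\min_{0\le s\le\gamma}\{\Phi_z(s)+\kappa s\}.
\]
So the noise level sets the distance between the obstacles, and the rank sets a price for each unit of that distance. We also prove, for almost every $z$ and $\gamma$, that $T_n(f)+\eta_nW-z$ has $(-\Phi_z'(\gamma)+o(1))n^{d-1}$ singular values below $e^{-\gamma n}$. Under (B), the potential for \textbf{model B} is $\min_{|t|\le\gamma}\{R_z(t)+|t|\}$. The term $|t|$ causes the separation, and the constraint $|t|\le\gamma$ causes the dilatation.

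Several ideas of the proofs have earlier sources. The upper bound uses the imaginary gauge transformation \cite{SS60,HN96} with a nonconstant gauge. The reduction of noisy determinants to truncated singular values goes back to \cite{Sni02,VZ21}. The minors used for $d=1$ are the shifted Toeplitz determinants of \cite{DK08}. For $d\ge2$ we are guided by the variational principle for dimers \cite{CKP01,KOS06}, where the surface tension is the Legendre transform of a Ronkin function. That theory relies on positive weights, whereas our determinants have arbitrary complex terms. Our main step is to find a large minor in spite of cancellation. Finally, Hitrik, Sj\"ostrand, and Vogel \cite{HSV25} used a free boundary problem to count the exponentially small singular values of the $\overline\partial$ operator. Theirs is the closest analogue of our Weyl law that we know.

The sections are arranged as follows. In Section \ref{sec:pseudo} we state the laws for singular values (Theorems \ref{thm:svA} and \ref{thm:svB}) and prove them except for the lower bound when $d\ge2$. That bound is proved in Section \ref{sec:flows}. The limit theorems for eigenvalues (Theorems \ref{thm:evA} and \ref{thm:evB}) are in Section \ref{sec:ev}. Section \ref{sec:shapes} describes the limits, and Section \ref{sec:future} lists open problems.

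\section{Pseudospectrum Processes}
\label{sec:pseudo}

Let $s_1(B)\le\dots\le s_N(B)$ be the singular values of a matrix $B$. The $\ve$-pseudospectrum of $A$ is $\{z;s_1(A-z)<\ve\}$. To locate all the eigenvalues after a perturbation we need all the small singular values, and we record them by
\[
F(B,\ve):=\sum_{j=1}^N\log\max\{s_j(B),\ve\}.
\]
When $z$ is fixed we write $g:=f-z=\sum_\alpha g_\alpha\xi^\alpha$, $R:=R_z$, and $\Phi:=\Phi_z$. Constants $C$ do not depend on $n$.

Let $\cP$ be the convex hull of the exponents of $g$. It is known \cite{PR04} that $R$ is finite and convex, and that $R(t)\ge\log|g_\alpha|+\alpha\cdot t$ for every vertex $\alpha$ of $\cP$. With the triangle inequality this gives
\begin{equation}
\big|R(t)-\max_{p\in\cP}p\cdot t\big|\le C.
\label{eq:growth}
\end{equation}
If $z\ne a_0$, then $\cP$ contains 0 and has interior points, so $R$ and $\Phi$ are bounded below.

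The function $\Phi$ is convex and nonincreasing. If $w$ is a subgradient of $R$ at 0 and $\nu$ is the outer normal of $\Omega$, the divergence theorem gives
\begin{equation}
R(0)\ge\Phi(\gamma)\ge R(0)-\frac\gamma2\int_{\partial\Omega}|w\cdot\nu|.
\label{eq:tangent}
\end{equation}
Hence $\Phi$ is continuous on $[0,\infty)$. For $d=1$, Jensen's inequality gives $\Phi(\gamma)=\min_{|t|\le\gamma}R(t)$.

\subsection{Model A}

Put $A_n:=T_n(f)+\eta_nW$.

\begin{thm}
\label{thm:svA}
Assume \textup{(A)}. For almost every $z\in\C$ and every $0<\gamma<\infty$,
\[
n^{-d}F(A_n-z,e^{-\gamma n})\to\Phi_z(\gamma)\quad\mbox{in $L^1$ as $n\to\infty$}.
\]
\end{thm}

The left-hand side is convex in $\gamma$, and $-n^{1-d}\#\{j;s_j\le e^{-\gamma n}\}$ is its left derivative. Comparing this derivative with difference quotients, we obtain the following Weyl law.

\begin{cor}
\label{cor:weyl}
Assume \textup{(A)}. For almost every $z$ and every $\gamma>0$ at which $\Phi_z$ is differentiable,
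\[
n^{1-d}\,\#\{j;\ s_j(A_n-z)\le e^{-\gamma n}\}\to-\Phi_z'(\gamma)\quad\mbox{in probability}.
\]
\end{cor}

We begin the proof of Theorem \ref{thm:svA} with two elementary lemmas.

\begin{lem}
\label{lem:F}
Let $0<\ve\le1$.
\begin{description}
\item[\textup{(i)}] If $B'$ is a square submatrix of $B$ of size $N-k$, then $\log|\det B'|+k\log\ve\le F(B,\ve)$.
\item[\textup{(ii)}] There is a matrix $E$ with $\|E\|=\ve$ and $F(B,\ve)\le\log|\det(B+E)|$.
\item[\textup{(iii)}] If $P$ has rank at most $k$, then
\[
F(B+P,\ve)\le F(B,\ve)+k\log(1/\ve)+k\log(1+\|B+P\|).
\]
\end{description}
\end{lem}
\pf (i) We have $|\det B'|\le\prod_{j>k}s_j(B)$. (ii) Add $\ve$ to every singular value. (iii) Use $s_j(B+P)\le s_{j+k}(B)$ for $j\le N-k$, and bound the other $k$ singular values by the norm. \qed

\begin{lem}
\label{lem:jensen}
Let $q$ be a polynomial in independent standard complex Gaussian variables, of degree at most one in each. Let $\zeta$ be one of the variables. Then $\E\log|q|$ is at least each of
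\[
\E\log\big|q|_{\zeta=0}\big|,\qquad
\E\log|\partial_\zeta q|-1,\qquad
\E\log\big|q|_{\zeta=c}\big|-\log(1+e|c|)\quad(c\in\C).
\]
\end{lem}
\pf Condition on the other variables and write $q=q_0+q_1\zeta$. The mean of $\log|q|$ over the argument of $\zeta$ is $\log\max\{|q_0|,|q_1\zeta|\}$, and $\E\log|\zeta|>-1$. So the conditional mean is at least $\log\max\{|q_0|,|q_1|/e\}$. This implies all three bounds. \qed

\begin{prop}
\label{prop:upper}
Assume only that $\eta_n\to0$. For every $z$ and $\gamma>0$,
\[
\E\big(n^{-d}F(A_n-z,e^{-\gamma n})-\Phi(\gamma)\big)_+\to0.
\]
\end{prop}
\pf For $\rho>0$ and an $N\times N$ matrix $B$, put
\[
G_\rho(B):=\frac1{2N}\log\det(B^*B+\rho^2)\ge\frac1N\log|\det B|.
\]
Mirsky's inequality for singular values gives $|G_\rho(B)-G_\rho(B')|\le\rho^{-1}N^{-1/2}\|B-B'\|_{\rm HS}$. Let $R^\rho$ be defined as $R$, with $\log|g|$ replaced by $\frac12\log(|g|^2+\rho^2)$.

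Take $\phi\in C^1$ with $0\le\phi\le\gamma'<\gamma$, and put $D:={\rm diag}(e^{n\phi(x/n)})$. If $\|E\|\le e^{-\gamma n}$, then $\|D^{-1}ED\|\le e^{-(\gamma-\gamma')n}$. Also $\|D^{-1}WD\|_{\rm HS}\le C\|W\|_{\rm HS}$. The entry of $D^{-1}T_n(g)D$ at $(x,x+\alpha)$ is $g_\alpha e^{\alpha\cdot\nabla\phi(x/n)}+o(1)$, uniformly in $x$.

Fill $\Lambda_n$, up to $o(N)$ sites, with disjoint cubes of side $\lfloor\sqrt n\rfloor$. On a cube with corner $x_0$, take the multilevel circulant with symbol $g(e^{\nabla\phi(x_0/n)+i\theta})$. Let $B^\circ$ be the direct sum of these circulants, extended by zero. Then
\[
N^{-1/2}\|D^{-1}(A_n-z+E)D-B^\circ\|_{\rm HS}\le o(1)+C\eta_nN^{-1/2}\|W\|_{\rm HS}.
\]
The right-hand side does not depend on $E$ and tends to zero in $L^1$. Diagonalizing the circulants gives $G_\rho(B^\circ)\to\int_\Omega R^\rho(\nabla\phi)$. Apply Lemma \ref{lem:F} (ii) and let $\rho\downarrow0$. Then take the infimum over $\phi$ and let $\gamma'\uparrow\gamma$. \qed

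We record a variant. Fix $t\in\R^d$, and let $Q$ be a lattice cube of side $\ell\to\infty$. Let $B'$ be a square submatrix of $(g_{y-x}e^{t\cdot(y-x)})_{x,y\in Q}$ of size at least $\ell^d-C\ell^{d-1}$. Lemma \ref{lem:F} (i) with $\ve=\rho$, followed by comparison with one circulant and by $\rho\downarrow0$, gives
\begin{equation}
\ell^{-d}\log|\det B'|\le R(t)+o(1),\quad\mbox{uniformly in $B'$}.
\label{eq:minorupper}
\end{equation}

By Proposition \ref{prop:upper}, Theorem \ref{thm:svA} follows once we show that, for almost every $z$ and every $\gamma>0$,
\begin{equation}
\liminf_{n\to\infty}n^{-d}\,\E F(A_n-z,e^{-\gamma n})\ge\Phi(\gamma).
\label{eq:lower}
\end{equation}

For $d=1$ we use the following classical fact \cite{BS99}. Suppose that a Laurent polynomial $b$ has no zero on the unit circle $\T$ and has winding number zero. Then $\|T_n(b)^{-1}\|$ is bounded for large $n$, and for some $c>0$,
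\begin{equation}
|\det T_n(b)|\sim c\exp\Big(n\int_0^{2\pi}\log|b(e^{i\theta})|\frac{d\theta}{2\pi}\Big).
\label{eq:szego}
\end{equation}
Replacing $b(\xi)$ by $b(e^t\xi)$ is a diagonal similarity. So \eqref{eq:szego} may be used on any circle $|\xi|=e^t$.

\vskip 0.3cm
\noindent{\it Proof of \eqref{eq:lower} for $d=1$} \,
By Jensen's formula, $R$ is piecewise linear. Its slope at $t$ is the winding number of $g$ on $|\xi|=e^t$, and the slope jumps by the number of zeros on that circle. Call a corner \textit{bad} if the slope passes there from a negative to a positive value.

Let $m_0$ be the greatest common divisor of the exponents of $f$. Away from finitely many $z$, the zeros of $g$ in $\C\setminus\{0\}$ are simple and locally holomorphic in $z$. If the ratio of two of them has modulus one on a set of positive measure, then it is a constant $\omega$. In that case $f(\omega\xi)\equiv f(\xi)$, so $\omega^{m_0}=1$. Thus for almost every $z$ the slopes are consecutive multiples of $m_0$, and there is no bad corner.

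Let $L(s)=R(t)+k(s-t)$ be one of the linear pieces of $R$, with $t$ interior to that piece. The matrix $T_{n-|k|}(\xi^{-k}g)$ is a submatrix of $T_n(g)$. By \eqref{eq:szego}, its determinant has modulus $\exp\{n(R(t)-kt)+O(1)\}$. By Lemma \ref{lem:jensen}, adding $\eta_nW$ does not decrease the expected logarithm of this minor. Lemma \ref{lem:F} (i) now bounds the left-hand side of \eqref{eq:lower} from below by
\[
R(t)-kt-|k|\gamma=\min_{|s|\le\gamma}L(s).
\]
Since there is no bad corner, either a flat piece meets $[-\gamma,\gamma]$, or $R$ is strictly monotone on that interval. Choose the flat piece in the first case, and the piece at the minimizing endpoint in the second. Then $\min_{|s|\le\gamma}L(s)=\Phi(\gamma)$. \qed

\rem{1} For $d\ge2$ the disorder cannot be dropped. Let $\Omega=(0,1)^2$, $\eta_n=0$, and
\[
f=f_1(\xi_1)+\xi_2+\xi_2^{-1},\qquad f_1(\xi)=\xi+\xi^{-1}+\xi^2-\xi^{-2}.
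\]
Write $R^{(1)}$ for the Ronkin functions of $f_1$. Diagonalize in the second variable, and apply Proposition \ref{prop:upper} to each block; its proof allows $z$ to be replaced by a sequence $z_n\to z$. This gives
\[
\limsup_{n\to\infty}n^{-2}F(T_n(f)-z,e^{-\gamma n})\le\int_0^{2\pi}\min_{|t|\le\gamma}R^{(1)}_{z-2\cos\theta}(t)\frac{d\theta}{2\pi}.
\]
The curve $f_1(\T)$ is a figure eight which winds around every point of $(-2,2)\setminus\{0\}$. Hence at $z=0$ the right-hand side is less than $R_0(0)$. On the other hand, $f(-1/\xi_1,-1/\xi_2)=-f(\xi)$, so $R_0$ is even and $R_0(0)=\min_tR_0(t)$. By continuity, the right-hand side is less than $\min_tR_z(t)\le\Phi_z(\gamma)$ for all $z$ near 0.

\subsection{Model B}

\begin{thm}
\label{thm:svB}
Let $d=1$ and assume \textup{(B)}. For almost every $z$ and every $0<\gamma<\infty$,
\[
n^{-1}F(T_n(f)+\delta J-z,e^{-\gamma n})\to\min_{|t|\le\gamma}\{R_z(t)+|t|\}.
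\]
\end{thm}
\pf Let $0<s\le\gamma$. Since $F$ increases with $\ve$, Lemma \ref{lem:F} (iii) and Proposition \ref{prop:upper} bound the upper limit by $\Phi(s)+s$. The infimum over $s$ is the asserted value.

For the lower bound we use the identity
\begin{equation}
\det(T_n(b)+\delta J)=\det T_n(b)+\delta\det T_{n-1}\big((2-\xi-\xi^{-1})b\big).
\label{eq:Jdet}
\end{equation}
It follows by taking differences of successive rows and of successive columns, which leaves only one nonzero entry of $J$. The Ronkin function of $(2-\xi-\xi^{-1})g$ is $\widetilde R(t):=R(t)+|t|$.

Take a linear piece of $\widetilde R$ with slope $k$ and an interior point $t\ne0$. Apply \eqref{eq:Jdet} with $b=\xi^{-k}g$ and size $n-|k|$. By \eqref{eq:szego}, the second term has modulus $\exp\{n(\widetilde R(t)-kt)+O(1)\}$. By \eqref{eq:minorupper} for $b$, the first term has modulus at most $\exp\{n(R(t)-kt)+o(n)\}$, and is negligible. If $\widetilde R$ has no bad corner, we conclude as in the preceding proof.

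If it has a bad corner, it suffices to show that
\begin{equation}
n^{-1}\log|\det(T_n(g)+\delta J)|\to\min_{t\in\R}\widetilde R(t).
\label{eq:bad}
\end{equation}
Indeed, \eqref{eq:bad} settles the case of a corner in $[-\gamma,\gamma]$, and otherwise $\widetilde R$ is strictly monotone on that interval. For almost every $z$, assumption (B) leaves only two kinds of bad corner.

The first kind is $t=0$, when $g$ has no zero on $\T$ and has winding number zero. Let $\1$ be the all-ones vector. Then $\|T_n(g)\1-g(1)\1\|=O(1)$, so that $\1^{\sf T}T_n(g)^{-1}\1=n/g(1)+O(\sqrt n)$. Now \eqref{eq:bad} follows from \eqref{eq:szego} and
\[
\det(T_n(g)+\delta J)=\det T_n(g)\,\big(1+\delta\,\1^{\sf T}T_n(g)^{-1}\1\big).
\]

The second kind is $t=m^{-1}\log|z|$, when $f=\xi^m$, $m\ge2$, and $0<|z|<1$. Put $p:=\lfloor(n-1)/m\rfloor$ and $c_n:=n-mp\in\{1,\dots,m\}$. The last identity gives the formula of \cite[Theorem 3.2]{MKS},
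\[
\det(z-S^m-\delta J)=z^{n-p-1}\Big[z^{p+1}-\delta\sum_{j=0}^p(c_n+mj)z^j\Big].
\]
The bracket equals $-\delta\{c_n(1-z)+mz\}/(1-z)^2+o(1)$. Outside a finite set of $z$, the limit in \eqref{eq:bad} is therefore $(1-1/m)\log|z|=\min\widetilde R$. \qed

\section{Flows and Large Minors in Higher Dimensions}
\label{sec:flows}

In this section $d\ge2$, and we prove \eqref{eq:lower}. A term of a determinant is a permutation of the lattice, and its local mean displacement is a vector field. We find a nearly optimal field by duality, realize each of its values by a periodic permutation with a large minor, and then join these permutations.

\subsection{Differentiability of the Ronkin function}

\begin{lem}
\label{lem:smooth}
For almost every $z$, the function $R_z$ is differentiable on all of $\R^d$.
\end{lem}
\pf Let $\T_t:=\{\xi;|\xi_j|=e^{t_j},\,1\le j\le d\}$. Suppose that $\{f=z\}\cap\T_t$ has real dimension at most $d-2$. Then almost every coordinate circle in $\T_t$ is free of zeros of $g$. By Jensen's formula and dominated convergence, all partial derivatives of $R$ exist at $t$. Being convex, $R$ is differentiable at $t$. We show that for almost every $z$ this dimension bound holds for every $t$.

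We use the Bertini--Krull theorem in the following form (cf.\ \cite[Chapter 3]{Sch00}). One can write $f=P\circ b$, where $P$ is a rational function of one variable, $b$ is a Laurent polynomial, and $b-w$ is irreducible for all but finitely many $w\in\C$. (The map $f$ factors through a smooth affine curve with irreducible generic fibres, and by L\"uroth's theorem this curve is a Zariski open subset of $\C$.) Since the exponents of $f$ span $\R^d$ and $d\ge2$, $b$ has at least two nonconstant terms.

Let $q:=b-w=\sum q_\alpha\xi^\alpha$ be irreducible with $q_0\ne0$. Suppose that $\{q=0\}\cap\T_t$ has dimension at least $d-1$. The irreducible Laurent polynomial
\[
q^*(\xi):=\sum_\alpha\overline{q_\alpha}\,e^{2\alpha\cdot t}\xi^{-\alpha}
\]
equals $\overline q$ on $\T_t$. If $q$ and $q^*$ were coprime, their common zeros would form a variety of complex dimension at most $d-2$. Such a variety meets the totally real manifold $\T_t$ in real dimension at most $d-2$. Hence $q^*=c\,\xi^{-\beta}q$ for some $c\neq0$ and $\beta\in\Z^d$.

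Comparing coefficients, we get $c\,q_\alpha q_{\beta-\alpha}>0$ for every exponent $\alpha$ of $q$. In particular $\beta$ is an exponent. Choose an exponent $\alpha\notin\{0,\beta\}$. Then $q_0q_\beta/(q_\alpha q_{\beta-\alpha})>0$, and the denominator does not depend on $w$. This confines $w$ to finitely many lines, independent of $t$. The image under $P$ of these lines and of the finitely many excluded $w$ is a null set. \qed

From now on we fix $z\ne a_0$ such that $R$ is differentiable.

\subsection{The dual problem}

Put $\sigma(p):=\inf_t\{R(t)-p\cdot t\}$. By \eqref{eq:growth}, $\sigma$ is finite exactly on $\cP$. It is concave and upper semicontinuous on this polytope, hence continuous there, and $R(t)=\max_{p\in\cP}\{\sigma(p)+p\cdot t\}$. If $p$ is interior to $\cP$, the infimum is attained at some $t$, and $p=\nabla R(t)$.

We extend a measurable field $v:\Omega\to\cP$ by zero outside $\Omega$. Let $\|\dv v\|\in[0,\infty]$ be the total variation on $\R^d$ of its distributional divergence; this includes the flux through $\partial\Omega$. Define
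\[
\cI(v):=\int_\Omega\sigma(v)\,dx-\frac\gamma2\|\dv v\|.
\]
We call $v$ \textit{simple} if, up to a null set, $\Omega$ is divided into finitely many convex open sets on each of which $v$ is a constant interior point of $\cP$.

\begin{lem}
\label{lem:dual}
$\Phi(\gamma)=\sup\{\cI(v);\ v\mbox{ is simple}\}$.
\end{lem}
\pf Consider $\int_\Omega\{\sigma(v)+v\cdot\nabla\phi\}\,dx$. Its supremum over $v$ is $\int_\Omega R(\nabla\phi)$. Its infimum over $0\le\phi\le\gamma$ is $\cI(v)$, as one sees on subtracting $\gamma/2$ from $\phi$. It is affine in $\phi$. It is concave and weakly upper semicontinuous in $v$, which ranges over a weakly compact convex subset of $L^2(\Omega;\R^d)$. The minimax theorem \cite{Sio58} gives $\Phi(\gamma)=\max_v\cI(v)$.

Contract a maximizer slightly towards an interior point of $\Omega$ and mollify it. The values stay in $\cP$, because $\cP$ is convex and contains 0. Thus, with an arbitrarily small loss in $\cI$, we may take $v$ smooth with compact support in $\Omega$.

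Triangulate $\R^d$ by a fixed periodic triangulation scaled by a small factor $\tau$. For a simplex $\Sigma$, subtract $(d+1)^{-1}\int_\Sigma\dv v$ from the outward flux of $v$ through each face. The resulting $d+1$ numbers sum to zero, so they are the fluxes of a unique constant vector. Let $v'$ be this vector on $\Sigma$. (This is a variant of Raviart--Thomas interpolation.) Then $v'=v+O(\tau)$ uniformly, and $v'$ is supported in $\Omega$. The mass of $|\dv v'|$ on the common face of $\Sigma$ and $\Sigma'$ is $(d+1)^{-1}|\int_{\Sigma\cup\Sigma'}\dv v|$. Summing over the faces gives $\|\dv v'\|\le\|\dv v\|$.

Finally, fix an interior point $p_*$ of $\cP$ and $0<\theta<1$. For small $\tau$ the field $(1-\theta)v'+\theta p_*1_\Omega$ is simple. As $\tau\to0$ and then $\theta\to0$, the lower limit of $\cI$ on these fields is at least $\cI(v)$. \qed

\subsection{Periodic permutations}

Let $\ell>2r$ and $Q_0:=\{0,\dots,\ell-1\}^d$. The translates of $Q_0$ by $\ell\Z^d$ are called \textit{cells}. A \textit{pattern} is a permutation $\pi$ of $\Z^d$ which commutes with these translations and satisfies $|\pi(x)-x|_\infty\le r$. Its \textit{flux} is
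\[
v(\pi):=\ell^{-d}\sum_{x\in Q_0}(\pi(x)-x).
\]
Let $\cD(\pi)$ be the modulus of the minor of $(g_{y-x})$ with rows $Q\cap\pi^{-1}(Q)$ and columns $Q\cap\pi(Q)$. It is the same for every cell $Q$, and the size of the minor is $\ell^d-O(\ell^{d-1})$.

\begin{lem}
\label{lem:pattern}
For every interior point $p$ of $\cP$ there are patterns $\pi^{(\ell)}$ such that $v(\pi^{(\ell)})\to p$ and $\ell^{-d}\log\cD(\pi^{(\ell)})\to\sigma(p)$ as $\ell\to\infty$.
\end{lem}
\pf Choose $t$ with $\nabla R(t)=p$. For $\zeta\in(\C\setminus\{0\})^d$, let $(g_{y-x})$ act on the functions $u$ on $\Z^d$ with $u(x+\ell j)=\zeta^ju(x)$, $j\in\Z^d$. Its eigenvalues are the $\ell^d$ numbers $g(\xi)$ with $\xi_i^\ell=\zeta_i$, $1\le i\le d$. So the mean of $\log|\det|$ over the torus $|\zeta_i|=e^{\ell t_i}$ is exactly $\ell^dR(t)$.

The terms of this determinant are indexed by patterns. Group them according to the set of pairs $(x,\pi(x))$ with $x\in Q_0$ and $\pi(x)\notin Q_0$. There are $e^{O(\ell^{d-1})}$ groups. The sum over the group of $\pi$ has modulus
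\[
\cD(\pi)\,e^{\ell^dt\cdot v(\pi)}\prod_{x\in Q_0,\ \pi(x)\notin Q_0}|g_{\pi(x)-x}|,
\]
and the product is at most $e^{O(\ell^{d-1})}$. Hence some pattern $\pi=\pi^{(\ell)}$ satisfies
\begin{equation}
\ell^{-d}\log\cD(\pi)+t\cdot v(\pi)\ge R(t)-O(1/\ell).
\label{eq:p1}
\end{equation}

Now fix any $t'\in\R^d$. Multiplying the entries by $e^{t'\cdot(y-x)}$ multiplies the minor by $\exp\{\ell^dt'\cdot v(\pi)+O(\ell^{d-1})\}$. So \eqref{eq:minorupper} gives
\begin{equation}
\ell^{-d}\log\cD(\pi)+t'\cdot v(\pi)\le R(t')+o(1).
\label{eq:p2}
\end{equation}
By \eqref{eq:p1} and \eqref{eq:p2}, every limit point of the bounded sequence $v(\pi^{(\ell)})$ is a subgradient of $R$ at $t$, and hence equals $p$. Taking $t'=t$ gives $\ell^{-d}\log\cD(\pi^{(\ell)})\to R(t)-t\cdot p=\sigma(p)$. \qed

\subsection{Joining the patterns}

Fix a simple field $v=\sum_{i=1}^Iv_i1_{\Omega_i}$. Put $\ell:=\lfloor\sqrt n\rfloor$. By (A) we can choose $h=h_n$ such that
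\begin{equation}
\ell/h\to0,\qquad(1/\ell+h/n)\log(1/\eta_n)\to0.
\label{eq:scales}
\end{equation}
Let $\pi_i$ be the pattern given by Lemma \ref{lem:pattern} for $p=v_i$.

Apply to $n\Omega$ a homothety of ratio $1-O(h/n)$ whose image $V$ has distance at least $3h$ from the complement of $n\Omega$. Let $V_i$ be the image of $n\Omega_i$, and put $\Gamma:=\bigcup_i\partial V_i$. A cell $Q\subset V_i$ at distance more than $2h$ from $\Gamma$ is called \textit{frozen}. The rows $Q\cap\pi_i^{-1}(Q)$ and the columns $Q\cap\pi_i(Q)$ of such a cell are also called frozen. All other rows and columns in $\Lambda_n$ are \textit{free}. The numbers of free rows and of free columns are equal, and they are $O(n^d/\ell+hn^{d-1})$.

\begin{lem}
\label{lem:match}
There is a matching between free rows $x$ and free columns $y$, using only pairs with $|x-y|_\infty\le r+1$, which leaves at most $(\frac12\|\dv v\|+o(1))n^{d-1}$ free rows unmatched.
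\end{lem}
\pf We first interpolate between the patterns by a stochastic matrix. Put $V_0:=\R^d\setminus V$, and let $\pi_0$ be the identity. Let $\psi_h(x)=h^{-d}\psi(x/h)$, where $\psi$ is a smooth probability density supported in the unit ball. Put $\chi_i:=1_{V_i}*\psi_h$ and
\[
K(x,y):=\sum_{i=0}^I\chi_i(x)1_{(y=\pi_i(x))},\quad x,y\in\Z^d.
\]
The row sums of $K$ are 1. Its column sums are $1+\omega(y)$, where
\[
\omega(y)=\sum_{i=1}^I\{\chi_i(\pi_i^{-1}(y))-\chi_i(y)\}.
\]
Thus $|\omega|\le C/h$, and $\omega$ vanishes at distance more than $h+C$ from $\Gamma$. We write $\omega(H):=\sum_{y\in H}\omega(y)$.

On a frozen cell and its $r$-neighbourhood, $K$ is the permutation $\pi_i$. Near the boundary of $n\Omega$ it is the identity. Therefore $K(x,y)>0$ for a free row $x$ implies that $y$ is a free column.

Call a cell \textit{active} if it is within distance $3h/2$ of $\Gamma$. There are $O(hn^{d-1}/\ell^d)$ active cells, and they cover the support of $\omega$. For large $n$, every site within $|\cdot|_\infty$-distance $r+1$ of an active cell is both a free row and a free column. On an active cell $Q$, Taylor's formula and the identity $\sum_{y\in Q}(y-\pi_i^{-1}(y))=\ell^dv(\pi_i)$ give
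\[
\omega(Q)=-\int_Q\sum_{i=1}^Iv(\pi_i)\cdot\nabla\chi_i\,dx+O(\ell^{d+1}/h^2),
\]
where the integral is over the corresponding solid cube. The integrand is $\psi_h*\dv(\sum_iv(\pi_i)1_{V_i})$. Its integral over $\R^d$ is zero, and its $L^1$ norm is at most $(\|\dv v\|+o(1))n^{d-1}$. The error terms add up to $O(n^{d-1}\ell/h)$. Hence
\begin{equation}
\sum_Q\omega(Q)_+\le\Big(\frac12\|\dv v\|+o(1)\Big)n^{d-1}.
\label{eq:defect}
\end{equation}

We now use the deficiency form of Hall's theorem: a largest matching leaves exactly $\max_H(|H|-|\mathcal N(H)|)$ free rows unmatched. Here $H$ runs over the sets of free rows, and $\mathcal N(H)$ is the set of free columns within $|\cdot|_\infty$-distance $r+1$ of $H$.

Fix $H$. Let $\partial H$ be the set of free rows outside $H$ having a nearest neighbour in $H$. Let $H'$ be the set of $y$ with $K(x,y)>0$ for some $x\in H\cup\partial H$. Then $H'\subset\mathcal N(H)$. Comparing row and column sums gives $|H|+|\partial H|\le|H'|+\omega(H')$, so
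\begin{equation}
|H|-|\mathcal N(H)|\le\omega(H')-|\partial H|.
\label{eq:hall}
\end{equation}

Let $y$ lie in an active cell, and consider the cube $\{x;|x-y|_\infty\le r+1\}$. If it is disjoint from $H$, then $y\notin H'$. If it is contained in $H$, then $y\in H'$, since $1+\omega(y)>0$. Otherwise it contains a point of $\partial H$. So $H$ and $H'$ differ in at most $C|\partial H|$ active sites, and
\[
\omega(H')\le\omega(H)+C|\partial H|/h.
\]
On an active cell $Q$, put $c_Q:=|H\cap Q|/|Q|\in[0,1]$. The discrete Poincar\'e inequality gives $\sum_{y\in Q}|1_H(y)-c_Q|\le C\ell|\partial H\cap Q|$. Therefore
\[
\omega(H\cap Q)\le\omega(Q)_++C(\ell/h)|\partial H\cap Q|.
\]
Since $\ell/h\to0$, the term $-|\partial H|$ in \eqref{eq:hall} absorbs both errors for large $n$. We obtain $|H|-|\mathcal N(H)|\le\sum_Q\omega(Q)_+$, and \eqref{eq:defect} completes the proof. \qed

\noindent{\it Proof of \eqref{eq:lower} for $d\ge2$} \,
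Take the matching of Lemma \ref{lem:match}. Let $B'$ be obtained from $A_n-z$ by deleting the unmatched free rows and columns. Then $\det B'$ is a polynomial of degree at most one in each $W_{xy}$. We apply Lemma \ref{lem:jensen} to the variables one at a time, as follows.
\begin{description}
\item[\rm (i)] Differentiate with respect to $W_{xy}$ for each matched pair $(x,y)$. This removes the row $x$ and the column $y$, and produces a factor $\pm\eta_n$.
\item[\rm (ii)] Set $W_{xy}=-g_{y-x}/\eta_n$ whenever $x$ is a frozen row, $y$ is a frozen column of a different cell, and $|x-y|_\infty\le r$.
\item[\rm (iii)] Set all the remaining variables to zero.
\end{description}
There are $O(n^d/\ell+hn^{d-1})$ operations of types (i) and (ii). Each costs $O(\log(1/\eta_n))$, including the factors $\eta_n$. By \eqref{eq:scales} the total cost is $o(n^d)$. The operations of type (iii) cost nothing.

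What remains is block diagonal, with one block for each frozen cell. For a cell in $V_i$ the determinant of the block has modulus $\cD(\pi_i)$, and there are $(|\Omega_i|+o(1))n^d/\ell^d$ such cells. Lemma \ref{lem:pattern} gives
\[
\E\log|\det B'|\ge n^d\int_\Omega\sigma(v)\,dx-o(n^d).
\]
By Lemmas \ref{lem:F} (i) and \ref{lem:match}, the left-hand side of \eqref{eq:lower} is at least $\cI(v)$. Lemma \ref{lem:dual} now gives \eqref{eq:lower}, and Theorem \ref{thm:svA} is proved. \qed

\section{Eigenvalue Processes}
\label{sec:ev}

The \textit{eigenvalue distribution} of an $N\times N$ matrix is $N^{-1}\sum_j\delta_{\lambda_j}$, where the eigenvalues $\lambda_j$ are counted with algebraic multiplicity. We write $\Delta$ for the distributional Laplacian in $z$. The value $\gamma=\infty$ means that the term with $Z$ is absent.

\subsection{Model A}

\begin{thm}
\label{thm:evA}
Assume \textup{(A)}. Let $0<\gamma\le\infty$, with $\kappa>0$ if $\gamma=\infty$. Then the eigenvalue distribution of $M_n^{\rm A}(\gamma)$ converges weakly, in probability, to the probability measure $\frac1{2\pi}\Delta U_{\gamma,\kappa}$, where
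\[
U_{\gamma,\kappa}(z):=\min_{0\le s\le\gamma}\{\Phi_z(s)+\kappa s\}.
\]
In particular $U_{\gamma,0}(z)=\Phi_z(\gamma)$. For $d=1$, $U_{\gamma,\kappa}(z)=\min_{|t|\le\gamma}\{R_z(t)+\kappa|t|\}$.
\end{thm}
\pf Fix $z\ne a_0$ such that Theorem \ref{thm:svA} holds and $B:=A_n-z$ is almost surely invertible for every $n$. Almost every $z$ has these properties. Put $P:=N^{-1}XY$, $k:=k_n$, $U:=U_{\gamma,\kappa}(z)$, and
\[
\varphi_n(s):=n^{-d}F(B,e^{-sn}),\qquad u_n(z):=n^{-d}\log|\det(M_n^{\rm A}(\gamma)-z)|.
\]

\textit{Upper bound.} Let $0<s<\gamma$. Each singular value of $B+P+e^{-\gamma n}Z$ is at most
\[
\max\{s_j(B+P),e^{-sn}\}\,(1+e^{-(\gamma-s)n}\|Z\|).
\]
Lemma \ref{lem:F} (iii) then gives $u_n\le\varphi_n(s)+\kappa s+o(1)$, where the error tends to zero in $L^1$. By Theorem \ref{thm:svA} and the continuity of $\Phi$,
\begin{equation}
\E(u_n-U)_+\to0.
\label{eq:uplus}
\end{equation}

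\textit{Lower bound.} Condition on $W$. By the unitary invariance of $X$, $Y$, and $Z$, we may replace $B$ by ${\rm diag}(s_1,\dots,s_N)$, where $s_j=s_j(B)$. Using Lemma \ref{lem:jensen}, set all variables to zero except $X_{jj},Y_{jj}$ for $j\le k$ and $Z_{jj}$ for $j>k$. Apply the same lemma to each diagonal entry. With $\ve_0:=e^{-2}/N$ and $\ve_1:=e^{-\gamma n-1}$, this gives
\begin{align*}
n^d\,\E[u_n\mid W]&\ge\sum_{j\le k}\log\max\{s_j,\ve_0\}+\sum_{j>k}\log\max\{s_j,\ve_1\}\\
&=F(B,\ve')+k\log(\ve_0/\ve').
\end{align*}
Here $\ve'$ is the point of $[\ve_1,\ve_0]$ nearest to $s_k$, and $\ve'=\ve_1$ if $k=0$. Since $k\log N=o(n^d)$,
\[
\E[u_n\mid W]\ge\inf_{0\le s\le\gamma+1/n}\{\varphi_n(s)+kn^{1-d}s\}-o(1).
\]
We claim that the infimum is at least $U-o(1)$ in probability. For finite $\gamma$, apply Theorem \ref{thm:svA} on a fine finite grid of values of $s$, and use that $\varphi_n$ is nonincreasing and $\Phi$ is continuous. For $\gamma=\infty$ we have $\Phi(s)+\kappa s\to\infty$. The convexity of $\varphi_n$ then confines the infimum to a fixed bounded interval with probability tending to one, and the same argument applies.

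With \eqref{eq:uplus}, it follows that $\E[\,|u_n-U|\mid W]\to0$ in probability. Hence $u_n(z)\to U$ in probability.

\textit{Convergence of measures.} The trace norm of $M_n^{\rm A}(\gamma)$ has mean $O(N)$. By Weyl's inequality, $\E\,N^{-1}\sum_j|\lambda_j|\le C$. For any disk $D\subset\C$,
\[
\int_D|u_n(z)|^2\,d^2z\le\frac CN\sum_j\int_D\log^2|z-\lambda_j|\,d^2z\le C_D\Big(1+\frac1N\sum_j|\lambda_j|\Big).
\]
So $u_n$ is bounded in $L^2$ on the product of the probability space and $D$. It converges in measure, and hence in $L^1$. The eigenvalue distribution is $(n^d/2\pi N)\Delta u_n$, so it converges in probability against every smooth test function of compact support. The bound on first moments gives tightness, and the theorem follows. \qed

\subsection{Model B}

\begin{thm}
\label{thm:evB}
Let $d=1$, assume \textup{(B)}, and let $0<\gamma<\infty$. Then the eigenvalue distribution of $M_n^{\rm B}(\gamma)$ converges weakly, in probability, to
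\[
\mu_\gamma:=\frac1{2\pi}\Delta\min_{|t|\le\gamma}\{R_z(t)+|t|\}.
\]
\end{thm}
\pf Repeat the preceding proof with $B=T_n(f)+\delta J-z$ and $k=0$, using Theorem \ref{thm:svB} in place of Theorem \ref{thm:svA}. The trace norm of $\delta J$ is $n|\delta|$, so the last step is unchanged. \qed

\rem{2} The measure $\mu_\gamma$ does not depend on $\delta$. It coincides with the limit for \textbf{model A} with $\kappa=1$. Under (B), the all-ones matrix therefore acts on the limit as a random matrix of rank one does.

\section{Shapes of the Limit Distributions}
\label{sec:shapes}

\subsection{Separation and dilatation of symbol curves}

Let $d=1$, and let $f$ be a polynomial of degree $p\ge2$ with $f(0)=0$. Order the solutions of $f(\xi)=z$ so that $|\xi_1(z)|\le\dots\le|\xi_p(z)|$. Let $\D$ be the open unit disk. For $\varrho>0$ we divide the curve $f(\varrho\T)$ into its \textit{outer part} $\partial f(\varrho\D)=\{|\xi_1|=\varrho\}$ and its \textit{inner part} $f(\varrho\T)\cap f(\varrho\D)$.

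\begin{prop}
\label{prop:shape}
Assume \textup{(B)} and put $\varrho:=e^{-\gamma}$.
\begin{description}
\item[\textup{(i)}] On the open set $f(\varrho\D)$, the measure $\mu_\gamma$ agrees with the image under $f$ of the uniform probability measure on $\varrho\T$. Thus it is carried there by the inner part of $f(\varrho\T)$.
\item[\textup{(ii)}] Outside $f(\varrho\D)$, it is carried by the outer part of $f(\T)$ and the set $\{\varrho\le|\xi_1|=|\xi_2|\le1\}$.
\end{description}
\end{prop}
\pf Jensen's formula gives $R_z(t)=\log|a_p|+\sum_j\max\{t,\log|\xi_j|\}$. The minimum of $R_z(t)+|t|$ over $[-\gamma,\gamma]$ is attained at the point of $[-\gamma,0]$ nearest to $\log|\xi_1|$. Its value is
\begin{equation}
\log|a_p|+\log\max\{|\xi_1|,1\}+\sum_{j\ge2}\log\max\{|\xi_j|,\varrho\}.
\label{eq:layers}
\end{equation}
On $f(\varrho\D)=\{|\xi_1|<\varrho\}$ this equals $R_z(-\gamma)+\gamma$, which proves (i). Where $|\xi_1|>1$ it equals $\log|z|$. Near a point with $\varrho\le|\xi_1|<\min\{1,|\xi_2|\}$ it equals $\log|z/\xi_1(z)|$. Both functions are harmonic there, which proves (ii). \qed

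\rem{3} Consider the matrices \eqref{eq:MKS}, and write $\ve=e^{-\gamma n}$ for the noise level. Then
\[
f(\varrho\xi)=\ve^{m/n}\big(\xi^m+a\,\ve^{1/n}\xi^{m+1}\big).
\]
So the inner pattern is the inner part of the symbol curve with $a$ replaced by $a\ve^{1/n}$, reduced by the factor $\ve^{m/n}$. The outer part does not move. This gives the behaviour of the inner pattern proposed in \cite[Conjectures 4.3 and 5.4]{MKS}, at the level of limit distributions and with Gaussian noise in place of rounding errors.

For $a=0$, \eqref{eq:layers} shows that $\mu_\gamma$ has mass $1/m$ uniformly on $|z|=1$ and mass $1-1/m$ uniformly on $|z|=\ve^{m/n}$. With $n=200$, $m=2$, and $\ve=10^{-16}$, the inner radius is $0.69$. The radius reported in \cite[Section 2.1]{MKS} is about $0.7$.

\subsection{Small and large $\gamma$}
\label{sec:ends}

We return to \textbf{model A} with $\kappa=0$ in any dimension. The function $R_z(0)$ is the potential of the distribution of $f$ on the unit torus. The amoeba formula of \cite{WSW24} is the potential $\min_tR_z(t)$. Neither depends on $\Omega$. Under the hypothesis of (ii) below, the process joins these two potentials, and (i) shows that its path depends on $\Omega$.

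\begin{prop}
\label{prop:ends}
\begin{description}
\item[\textup{(i)}] If $R_z$ is differentiable at 0 and $w:=\nabla R_z(0)$, then
\[
\Phi_z(\gamma)=R_z(0)-\frac\gamma2\int_{\partial\Omega}|w\cdot\nu|+o(\gamma)\quad\mbox{as }\gamma\downarrow0.
\]
\item[\textup{(ii)}] Suppose that 0 is interior to the convex hull of the exponents of $f$. Then there is $\gamma_{\rm c}<\infty$ such that $\Phi_z(\gamma)=\min_tR_z(t)$ for all $z\in\C$ and all $\gamma>\gamma_{\rm c}$.
\end{description}
\end{prop}
\pf (i) The lower bound is \eqref{eq:tangent}. For the upper bound take $\phi=\gamma\psi$ with a fixed $\psi\in C^1$, $0\le\psi\le1$. Then
\[
\int_\Omega R_z(\nabla\phi)\,dx=R_z(0)+\gamma\int_{\partial\Omega}\psi\,w\cdot\nu+o(\gamma).
\]
The infimum of the boundary integral over $\psi$ is $-\frac12\int_{\partial\Omega}|w\cdot\nu|$.

(ii) The coefficients of $f-z$ at the vertices of $\cP$ do not depend on $z$. So $R_z(t)\ge c|t|-C$ with $c>0$, uniformly in $z$. Hence the minimizers of $R_z$ are uniformly bounded for $|z|\le\max_{\T^d}|f|$. For larger $|z|$, the function $R_z$ is constant near $t=0$, so 0 is a minimizer. If $\gamma$ is large, an affine function whose gradient is such a minimizer fits strictly between the obstacles on $\overline\Omega$. It extends to an admissible $\phi$ in \eqref{eq:Phi}. \qed

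\rem{4} The components of $w$ are the mean winding numbers of $f-z$ along the coordinate circles. The coefficient $\frac12\int_{\partial\Omega}|w\cdot\nu|$ is $|w|$ times the $(d-1)$-dimensional volume of the projection of $\Omega$ along $w$. By Corollary \ref{cor:weyl}, for almost every $z$ it counts the exponentially small singular values in units of $n^{d-1}$, in the limit $n\to\infty$ followed by $\gamma\downarrow0$. For $d=1$ the count is $|w|$, as in the classical splitting theorem \cite{BS99}. By (ii) and Theorem \ref{thm:evA}, under (A) and the hypothesis of (ii), the amoeba formula gives the exact limit distribution for $\kappa=0$ and every finite $\gamma>\gamma_{\rm c}$.

\section{Concluding Remarks and Future Problems}
\label{sec:future}

The pseudospectrum shows where one eigenvalue can be moved by a perturbation of size $e^{-\gamma n}$. For the models studied here, the obstacle problem \eqref{eq:Phi} determines how the whole spectrum is distributed when the perturbation is Gaussian. The following questions are not answered by our proofs.

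\begin{description}
\item[\rm (i)] Remark 1 shows that a different law can hold for $d\ge2$ without disorder. Our method needs $\log(1/\eta_n)=o(\sqrt n)$. It would be interesting to know whether $o(n)$ suffices, and to find the crossover when $\eta_n$ is itself exponentially small.
\item[\rm (ii)] We have not studied the minimizers of \eqref{eq:Phi} or their free boundaries. For $f=\xi_1+\xi_2$, the function $R_z$ is the free energy of lozenge tilings, and explicit solutions may be possible.
\item[\rm (iii)] Rounding errors are neither independent nor Gaussian. The proof of Proposition \ref{prop:upper} bounds the determinant for every perturbation of norm at most $e^{-\gamma n}$. A matching lower bound for the backward error of an actual eigenvalue algorithm remains open.
\end{description}

\end{document}
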